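# The Price of Overdrawing an Urn

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jacobs and Stein showed that $L+m$ balls can be drawn from an urn with $L$ balls if negative probabilities are allowed. This paper asks how much negativity is unavoidable. The *price* of an overdraw is the least total variation norm of a signed distribution that realises it. Fix positive proportions for $n$ colours that can be grouped into three minorities. For large urns and all $1\le m=O(L)$, the price has order $(Lm)^{(n-3)/4}\prod_{j=1}^L\frac{j+m}{j+m/2}$, and the signed hypergeometric distribution is optimal up to a constant factor. When $n=4$ and two colours fill exactly half of the urn, the upper bound loses a factor $\log L$. For fixed $m$ and arbitrary fixed proportions we find the growth exponent of the price; four equally frequent colours form a sporadic exception. Finally, for an odd number $L$ of balls of distinct colours, one extra ball costs exactly $2^{(L+1)/2}-1$. There the signed hypergeometric distribution is exponentially far from optimal.

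## 1 Introduction

Draw $K$ balls from an urn without replacement, and then draw $L$ balls from those $K$. The result is distributed like a draw of $L$ balls from the urn. Now suppose that the urn holds only $L$ balls and that $K=L+m>L$. Consistency demands a distribution on draws of size $K$ from which a further draw of size $L$ returns the urn with certainty. We call this an *overdraw*. If the urn contains at least two colours, an overdraw must use negative probabilities.

Jacobs and Stein [7] construct one overdraw, the signed hypergeometric distribution $\mathit{shg}[K]$, from the dual Bernstein basis, and argue that it is canonical. There are many others, and some may be less negative. The usual measure is the *cost* $\|\sigma\|_1=\sum_\varphi|\sigma(\varphi)|$, which is one plus twice the negative mass. Its square governs the overhead of simulating $\sigma$ by sampling [15]. The *price* $\mathrm{pr}_m(\upsilon)$ is the least cost of overdrawing the urn $\upsilon$ by $m$ balls.

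By linear programming duality, the price is the norm of the extending functional of Konstantopoulos and Yuan [11]. They bound it by an unspecified constant that depends on $L$ and $K$. Navrotskaya and Rabier [14] prove a related boundedness theorem for kernels of U-statistics. Signed De Finetti representations [4, 10] correspond to $m=\infty$. Janson [8] studies their norms, and Lyche and Scherer [13] study the dual quantity, the condition number of the Bernstein basis. The resulting upper bounds on the price are exponential in $L$. To our knowledge, the order of the price of a finite multivariate overdraw was not known, even for $m=1$.

The answer depends on the closed planar polygons whose side lengths are the multiplicities of the colours. If one colour has a majority, there is no such polygon. If every colour is a minority, these polygons form a space of dimension $n-3$, up to rotation. This dimension appears in the price.

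The contributions of this paper are as follows.

1. For large urns whose proportions are near a fixed full-support distribution that splits into three minorities, we prove a lower bound on the cost of every overdraw, uniformly for $1\le m=O(L)$. The signed hypergeometric distribution matches it up to a constant, or up to $\log L$ in one degenerate four-colour case (Theorem 8).

2. For fixed $m$ and fixed positive proportions, the price and the cost of $\mathit{shg}$ both have the following orders (Theorem 9).

   | Urn | Order as $L\to\infty$ |
   |---|---|
   | one colour has more than half of the balls | $1$ |
   | one colour has exactly half | $L^{m/2}$ |
   | four equally frequent colours | between $L^{m/2}$ and $L^{m/2}\log^3L$ |
   | every other urn | $L^{m/2+(n-3)/4}$ |

3. For odd $L$ and unrestricted $n$, the worst-case price of one extra ball is exactly $2^{(L+1)/2}-1$. On a worst urn, an explicit overdraw improves on $\mathit{shg}$ by an exponential factor (Theorem 10).

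## 2 Overdraws and their price

We use the notation of [7]. The colours form the set $\mathbf n=\{0,\dots,n-1\}$, and $\mathcal M[K](\mathbf n)$ is the set of multisets $\varphi\colon\mathbf n\to\mathbb N$ of size $\|\varphi\|=K$. A signed distribution is a finitely supported real function with sum $1$. The hypergeometric channel is
$$\mathit{hg}[L](\varphi)(\psi)=\binom{\varphi}{\psi}\Big/\binom KL,\qquad \binom\varphi\psi=\prod_j\binom{\varphi(j)}{\psi(j)},$$
for $\|\varphi\|=K$ and $\|\psi\|=L$. Pushforward along a channel $c$ is written $c\gg\!=\sigma$.

Throughout, $\upsilon\in\mathcal M[L](\mathbf n)$ is an urn with proportions $\mathit{flrn}(\upsilon)=\upsilon/L$, and $K=L+m$ with $L,m\ge1$.

**Definition 1.** An *overdraw* of $\upsilon$ by $m$ balls is a signed distribution $\sigma$ on $\mathcal M[K](\mathbf n)$ with $\mathit{hg}[L]\gg\!=\sigma=1|\upsilon\rangle$. The *price* $\mathrm{pr}_m(\upsilon)$ is the minimum of $\|\sigma\|_1$ over these overdraws.

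Let $\mathfrak m_\varphi(r)=\|\varphi\|!\prod_j r_j^{\varphi(j)}/\varphi(j)!$ be the Bernstein polynomials on the simplex. Let $(\mathfrak d_\psi)$ be the basis of polynomials of degree $L$ that is dual to $(\mathfrak m_\psi)_{\|\psi\|=L}$ for Lebesgue measure. The distribution introduced in [7] is
$$\mathit{shg}[K](\upsilon)(\varphi)=\int\mathfrak m_\varphi(r)\,\mathfrak d_\upsilon(r)\,dr .$$

We write $\hat\sigma(x)=\sum_\varphi\sigma(\varphi)x^\varphi$ and $D=\sum_j\partial/\partial x_j$.

**Proposition 2.**

1. A real function $\sigma$ on $\mathcal M[K](\mathbf n)$ is an overdraw of $\upsilon$ if and only if $D^m\hat\sigma=\frac{K!}{L!}x^\upsilon$.
2. Let $g$ be a complex polynomial of degree at most $L$ in the multiplicities of $\varphi\in\mathcal M[K](\mathbf n)$. Then $\sum_\varphi\sigma(\varphi)g(\varphi)$ is the same for all overdraws $\sigma$ of $\upsilon$. Its modulus is therefore at most $\mathrm{pr}_m(\upsilon)\max|g|$.
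3. The only overdraw that is itself a polynomial of degree at most $L$ in $\varphi$ is $\mathit{shg}[K](\upsilon)$.

**Proof.**

1. We have $D^mx^\varphi=\frac{K!}{L!}\sum_\psi\mathit{hg}[L](\varphi)(\psi)\,x^\psi$.

2. These polynomials are spanned by $\binom\varphi\psi=\binom Kk\mathit{hg}[k](\varphi)(\psi)$, for $\|\psi\|=k\le L$. The channel $\mathit{hg}[k]$ factors through $\mathit{hg}[L]$.

3. Since $\sum_\varphi\mathit{hg}[L](\varphi)(\psi)\mathfrak m_\varphi=\mathfrak m_\psi$, duality shows that $\mathit{shg}[K](\upsilon)$ is an overdraw. For $\|\psi\|=L$, the Dirichlet integral $\int\mathfrak m_\varphi r^\psi dr$ is a constant times $\prod_j(\varphi(j)+\psi(j))!/\varphi(j)!$, which has degree $L$ in $\varphi$. By item 2, the difference of two polynomial overdraws is orthogonal to itself. ∎

Thus $\mathit{shg}$ is the overdraw of least Euclidean norm. This reflects a known fact about degree reduction [16]. Our question concerns the $\ell^1$ norm.

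## 3 Signed hypergeometric distributions as integrals

This section prepares the tools. We work on the torus $x_j=e^{i\eta_j}$, with normalised measure $d\eta$ and inner product $\langle f,g\rangle=\int f\bar g\,d\eta$. Put
$$a_j=\upsilon(j)+\tfrac12,\qquad N=\sum_ja_j=L+\tfrac n2,\qquad p_j=\frac{a_j}N,\qquad S(\eta)=\sum_jp_je^{i\eta_j}.$$
The zeros of $S$ are closed polygons. For $|z|<1$ define
$$(U_zf)(x)=\prod_j\frac{\sqrt{1-|z|^2}}{1-\bar zx_j}\cdot f\Big(\frac{x_0-z}{1-\bar zx_0},\dots,\frac{x_{n-1}-z}{1-\bar zx_{n-1}}\Big).$$
This operator is unitary, with inverse $U_{-z}$. It comes from the classical action of $SU(1,1)$, whose matrix entries are given by Meixner polynomials [18]. On the torus,
$$U_zx^\upsilon=x^\upsilon\prod_j\frac{\sqrt{1-|z|^2}}{|1-\bar zx_j|}\,e^{-2ia_j\arg(1-\bar zx_j)}.\tag{1}$$

For $0<t<1$, the function $(x-t)^r/(1-tx)^{r+1}$ is a linear combination of the functions $(1-tx)^{-k-1}=\sum_l\binom{l+k}kt^lx^l$ with $0\le k\le r$. This gives the following property.

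**(P)** If $h$ is a polynomial of degree at most $L$, then so is $\varphi\mapsto\langle U_th,x^\varphi\rangle$ on $\mathcal M[K](\mathbf n)$.

Dual Bernstein bases are usually described by Hahn polynomials; see [12]. An integral is more convenient for estimates. Put
$$w(t)=\frac{2\,K!}{L!\,(m-1)!}\,t^{m-1}(1-t^2)^{N-1},\qquad W(te^{i\alpha})=\frac{w(t)}{2\pi t}e^{im\alpha}.$$

**Proposition 3.** For $\sigma=\mathit{shg}[K](\upsilon)$ and $\|\varphi\|=K$,
$$\hat\sigma=\int_{|z|<1}W(z)\,U_zx^\upsilon\,d^2z,\qquad \sigma(\varphi)=\int_0^1w(t)\,\langle U_tx^\upsilon,x^\varphi\rangle\,dt.\tag{2}$$

**Proof.** For $x$ in the open unit polydisc, let $\Psi=\prod_j(x_j-z)^{\upsilon(j)}(1-\bar zx_j)^{-\upsilon(j)-1}$. Logarithmic differentiation gives
$$D\Psi=-\partial_z\Psi+\bar z^2\partial_{\bar z}\Psi+(L+n)\bar z\Psi .$$
The functions $W_k=\frac{z^{k-1}}{\pi(k-1)!\,\bar z}(1-|z|^2)^{L+n-1}$, for $k\ge1$, vanish on the unit circle. As distributions they satisfy
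$$\partial_zW_k-\partial_{\bar z}(\bar z^2W_k)+(L+n)\bar zW_k=W_{k-1},$$
where $W_0$ is the Dirac mass at $0$. Integrating by parts $m$ times gives $D^m\int W_m\Psi\,d^2z=x^\upsilon$.

The first integral in (2) equals $\frac{K!}{L!}\int W_m\Psi\,d^2z$. The coefficient of $x^\varphi$ in $U_{te^{i\alpha}}x^\upsilon$ is $e^{i(L-\|\varphi\|)\alpha}\langle U_tx^\upsilon,x^\varphi\rangle$. Integration over $\alpha$ leaves only degree $K$, with the real coefficients shown in (2). They form an overdraw by Proposition 2(1). By (P) and Proposition 2(3), it is $\sigma$. ∎

From here until Section 7, we fix $n$ and $\gamma\ge1$, assume $m\le\gamma L$, and take $L$ large. Implied constants may depend on these fixed data, on the fixed proportions introduced below, and on orders of derivatives. The letter $q$ denotes an arbitrarily large fixed exponent, on which constants may also depend.

Define
$$\Lambda(L,m)=\prod_{j=1}^L\frac{j+m}{j+m/2},\qquad \mathcal W=\int_0^1w(t)\,dt,\qquad \Delta(t)=m-\frac{2Nt^2}{1-t^2}.$$
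The positive zero of $\Delta$ is $t_0=\sqrt{m/(m+2N)}$, so $Lt_0\asymp\sqrt{Lm}$. Define $t_*\in(0,1)$ by $2t_*^2/(1-t_*^2)=\gamma+1$. Then $t_*-t_0\gtrsim1$. The next two lemmas are routine and are proved in Appendix B.

**Lemma 4.** Let $T$ be a random variable with density $w/\mathcal W$.

1. $\mathcal W\asymp\Lambda(L,m)$.
2. $\mathbb E\,T^q\lesssim t_0^q$, $\ \mathbb E(1+LT)^{-q}\lesssim m^{-q}$, $\ \mathbb E|\Delta(T)|^q\lesssim m^{q/2}$, and $\Pr(T\ge t_*)\lesssim L^{-q}$.
3. If $|t-t_0|\le\frac14L^{-1/2}$, then $t\asymp t_0$, $\ w(t)\asymp\mathcal W\sqrt L$, and $|\Delta(t)|/t+|(\log w)'(t)|\lesssim\sqrt L$.

**Lemma 5.** Let $\lambda\ge1$, and let $B$ be smooth and compactly supported on a product of circles and lines. Let $\Phi$ be a smooth real phase, defined modulo $2\pi$, whose derivatives of each order $\ge2$ are $O(\lambda)$ on the support of $B$. Then, for each $k$,
$$\Big|\int Be^{i\Phi}\Big|\lesssim\int\sum_{|\alpha|\le k}\lambda^{-|\alpha|/2}|\partial^\alpha B|\,\Big(1+\frac{|\nabla\Phi|}{\sqrt\lambda}\Big)^{-k}.$$

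We now describe the main phase. For $\|\varphi\|=K$ put
$$b_j=\varphi(j)+\tfrac12,\qquad J_j=\frac{1+t^2+2t\cos\eta_j}{1-t^2},\qquad \Phi=\sum_j\big[(a_j-b_j)\eta_j+2b_j\arg(1+te^{i\eta_j})\big].$$
By unitarity and (1), applied to $U_{-t}x^\varphi$, every smooth $A$ satisfies
$$\langle U_t(Ax^\upsilon),x^\varphi\rangle=\int A\,\prod_jJ_j^{-1/2}\,e^{i\Phi}\,d\eta.\tag{3}$$
Direct computation gives
$$G_j:=\partial_{\eta_j}\Phi=a_j-\frac{b_j}{J_j},\qquad \partial_t\Phi=\frac2{1-t^2}\Big(N\operatorname{Im}S-\sum_jG_j\sin\eta_j\Big).\tag{4}$$
Since $\sum_jb_j=N+m$, we also have
$$\sum_jJ_jG_j=\frac{2tN\operatorname{Re}S}{1-t^2}-\Delta(t).\tag{5}$$

Suppose that $t=\lambda u/L$, with $u\asymp1$ and $t$ bounded away from $1$. Then $J_j\asymp1$. Moreover, $\Phi$ satisfies the hypothesis of Lemma 5 in the variables $(\eta,u)$, because $\arg(1+te^{i\eta_j})$ is $t$ times a smooth function.

## 4 Urns with three minorities

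**Definition 6.** A distribution $\omega$ on $\mathbf n$ is *triangular* if it has full support and the colours can be split into three groups, each of weight less than $\frac12$.

**Lemma 7.** A distribution with full support is triangular if and only if all its weights are less than $\frac12$ and it is not $(\frac14,\frac14,\frac14,\frac14)$.

**Proof.** Necessity is clear. For sufficiency, start with singletons. While there are at least five groups, merge the two lightest, which together weigh at most $\frac25$. With four groups, the two lightest weigh less than $\frac12$ unless all four weigh $\frac14$. In that case some group contains two colours. Split it into two nonempty parts and add these to two different groups. ∎

**Theorem 8.** Let $\omega$ be triangular and $\gamma\ge1$. There are a neighbourhood $\Omega$ of $\omega$ and constants $c,C,L_0>0$ such that the following holds whenever $L\ge L_0$, $\mathit{flrn}(\upsilon)\in\Omega$ and $1\le m\le\gamma L$.

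1. $\mathrm{pr}_m(\upsilon)\ge c\,\Lambda(L,m)\,(Lm)^{(n-3)/4}$.
2. $\|\mathit{shg}[K](\upsilon)\|_1\le C\,\ell\,\Lambda(L,m)\,(Lm)^{(n-3)/4}$. Here $\ell=\log L$ if $n=4$ and two weights of $\omega$ add up to $\frac12$, and $\ell=1$ otherwise.

For example, with five equally frequent colours one extra ball has price $\Theta(L)$. Doubling that urn has price $\Theta\big(L\,(8/\sqrt{27})^L\big)$.

**Proof of item 2.** We first claim that
$$\int(1+\sqrt\lambda\,|S|)^{-3}\,d\eta\lesssim\ell/\lambda\qquad(1\le\lambda\le2L).\tag{6}$$
It suffices to show that $\{|S|\le\delta\}$ has measure $O(\ell\delta^2)$ for $\delta\ge(2L)^{-1/2}$.

At a critical point of $S$, all the vectors $e^{i\eta_j}$ are parallel. If no set of colours has $\omega$-weight $\frac12$, then $0$ is a regular value of $S$, uniformly for $p$ near $\omega$, and the estimate follows. This covers $n=3$ and the nondegenerate case of $n=4$.

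Otherwise we use Esseen's inequality [5]: a probability measure $\mu$ on the plane gives a disc of radius $\delta$ mass $O(\delta^2\int_{|\xi|\le1/\delta}|\hat\mu|)$. The law of $S$ is a convolution of $n$ uniform measures on circles, so $|\hat\mu(\xi)|\lesssim(1+|\xi|)^{-n/2}$. The integral is $O(1)$ for $n\ge5$ and $O(\log L)$ for $n=4$. This proves (6).

Now split the $t$-integral in (2) by a smooth partition of unity
$$1=\rho_-+\sum_{\lambda=1,2,4,\dots}\rho_\lambda+\rho_+ .$$
Here $\rho_-$ is supported in $t\le1/L$, and $\rho_+$ in $t\ge t_*$. Each $\rho_\lambda$ is supported where $\lambda/2\le Lt\le2\lambda$ and $t\le(1+t_*)/2$, and $(t\partial_t)^k\rho_\lambda=O(1)$. Write $\sigma_-,\sigma_\lambda,\sigma_+$ for the resulting pieces.

For $t\le1/L$, formula (1) shows that $x^{-\upsilon}U_tx^\upsilon$ has bounded derivatives of every order. Its Fourier coefficients therefore have bounded absolute sum. For $t\ge t_*$ we use $|\langle U_tx^\upsilon,x^\varphi\rangle|\le1$, Lemma 4(2), and the fact that there are $O(L^{n-1})$ multisets $\varphi$. Hence, for any proportions,
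$$\|\sigma_-\|_1\lesssim\int_0^{1/L}w\le\mathcal W,\qquad\|\sigma_+\|_1\lesssim\mathcal WL^{-q}.\tag{7}$$

On the support of $\rho_\lambda$ we have $t\partial_t\log w=\Delta+O(1)$, and $(t\partial_t)^k\log w=O(\lambda)$ for $k\ge2$. Thus $|(t\partial_t)^kw|\lesssim w\,(\sqrt\lambda+|\Delta|)^k$. Formula (3) and Lemma 5, in the variables $(\eta,u)$, give
$$|\sigma_\lambda(\varphi)|\lesssim\int_{\operatorname{supp}\rho_\lambda}\!\int w\,\Big(1+\frac{|\Delta|}{\sqrt\lambda}\Big)^{n+3}\Big(1+\frac{|\nabla\Phi|}{\sqrt\lambda}\Big)^{-n-3}d\eta\,dt.$$
By (4) and (5), $\lambda|S|\lesssim|\nabla\Phi|+|\Delta|$. So the last factor is at most a constant times
$$\Big(1+\frac{|G|}{\sqrt\lambda}\Big)^{-n}\Big(1+\frac{|\Delta|}{\sqrt\lambda}\Big)^{3}(1+\sqrt\lambda\,|S|)^{-3}.$$
Only $G$ depends on $\varphi$. Its length is comparable to the distance from $b$ to $(a_jJ_j)_j$, and $b$ runs over part of an $(n-1)$-dimensional lattice. The first factor therefore sums to $O(\lambda^{(n-1)/2})$.

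Using (6) and summing over $\lambda$, we get
$$\sum_\lambda\|\sigma_\lambda\|_1\lesssim\ell\,\mathcal W\;\mathbb E\Big[(LT)^{(n-3)/2}\Big(1+\frac{|\Delta(T)|}{\sqrt{1+LT}}\Big)^{n+6}\Big].$$
By Hölder's inequality and Lemma 4(2), the expectation is $O((Lt_0)^{(n-3)/2})$. Lemma 4(1) and (7) finish the proof. ∎

## 5 The lower bound

By Proposition 2(2), we need a polynomial of degree at most $L$ that is uniformly small but has a large pairing with $\mathit{shg}$. We build it as an oscillatory integral. Such integrals have peaks at degenerate stationary points, and the classical remedy is to damp the amplitude by a power of the Hessian determinant [17, 3].

Here the degree restriction permits only amplitudes whose frequencies have nonpositive sum. Their average over rotations must also be nonzero. We meet both conditions by factoring the determinant.

**Proof of Theorem 8(1).** If the statement fails, it fails along a sequence with $L\to\infty$, $p\to\omega$ and $t_0\to t_\infty\in[0,t_*)$. It therefore suffices to prove
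$$\mathrm{pr}_m(\upsilon)\gtrsim\mathcal W\lambda^{(n-3)/2},\qquad\lambda:=Lt_0,$$
along every such sequence, with a constant that may depend on $t_\infty$.

*Step 1: the amplitude.* The three group weights of $\omega$ are the sides of a nondegenerate triangle. So there is a point $\eta^*$, constant on each group, with $\sum_j\omega(j)e^{i\eta_j^*}=0$. Its three directions are pairwise nonparallel, and we may take $\eta^*_0=0$. Define
$$Q(\eta;t,p)=\sum_jp_j\cos\eta_j\,\big(2t+(1+t^2)\cos\eta_j\big)\prod_{k\ne j}\sin\eta_k .$$
Write $\eta=\theta+\alpha\mathbf 1$ with $\theta_0=0$, and put $y=e^{i\alpha}$. Then $R(y)=y^{n+1}Q$ is a polynomial in $y$ whose coefficients are smooth in $(\theta,t,p)$.

At the base point $(\eta^*,t_\infty,\omega)$, this polynomial is not zero. Indeed, $Q/\prod_k\sin\eta_k$ has a pole when the angle of the first group passes through $0$. Its residue is $(1+t_\infty)^2$ times the weight of that group.

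Choose $r>1$ such that, at the base point, $R$ has no zero on $|y|=r$. For nearby parameters, the zeros $y_1,\dots,y_d$ of $R$ in $|y|<r$ are constant in number, counting multiplicities. Their power sums are contour integrals, and hence are smooth in the parameters. So
$$V=\prod_{k=1}^d(1-y_k/y)$$
is smooth. The polynomial $R/(y^dV)$ has no zeros in $|y|\le r$ and is uniformly bounded below in modulus on $|y|=r$. By the minimum principle, $|V|\lesssim|Q|$ on $|y|=1$.

Let $\chi(\theta)\ge0$ be smooth, with $\chi(\eta^*)>0$. Take its support so small that this construction applies there and that vectors $e^{i\eta_j}$ from different groups stay nonparallel. For $t$ near $t_\infty$ put
$$A_t=\chi\,V^{n+3}.$$
This amplitude has two properties.

* **(a)** Its derivatives in $(\eta,t)$ are bounded. Those of order at most $n+2$ are $O(|Q|)$.
* **(b)** Its Fourier series contains only monomials $x^\psi$, $\psi\in\mathbb Z^n$, with $\sum_j\psi_j\le0$. Its average over $\alpha$ is $\chi$.

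*Step 2: the test function.* Fix a nonzero smooth function $\beta_0\ge0$ supported in $[-\frac18,\frac18]$. Put
$$\beta(t)=\beta_0\big(\sqrt L\,(t-t_0)\big),\qquad h_t=A_tx^\upsilon,\qquad g(\varphi)=\int\beta(t)\,\langle U_th_t,x^\varphi\rangle\,dt .$$
Delete from $h_t$ all monomials with a negative exponent. By (b), what remains is a polynomial of degree at most $L$. By (a) and $\upsilon(j)\gtrsim L$, the deleted part has $L^2$ norm $O(L^{-q})$. By (P), the function $g$ is uniformly within $O(L^{-q})$ of a polynomial of degree at most $L$ on $\mathcal M[K](\mathbf n)$.

*Step 3: the test function is small.* We claim that
$$\max_\varphi|g(\varphi)|\lesssim L^{-1}\lambda^{-(n-1)/2}.\tag{8}$$
Use the variable $u=t/t_0$. Then $|\partial_u^k\beta|\lesssim(t_0\sqrt L)^k\le\lambda^{k/2}$. Consider the map
$$F(\eta,t)=\big((a_jJ_j)_j,\ t_0N\operatorname{Im}S\big)\in\mathbb R^{n+1}.$$
By (4), $|F-(b,0)|\lesssim|\nabla_{\eta,u}\Phi|$. So (3), (a) and Lemma 5 give
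$$|g(\varphi)|\lesssim\int_{\operatorname{supp}\beta}\int|Q|\,\Big(1+\frac{|F-(b,0)|}{\sqrt\lambda}\Big)^{-n-2}d\eta\,dt.\tag{9}$$
We have
$$\partial_{\eta_j}J_j=-\frac{2t\sin\eta_j}{1-t^2},\qquad \partial_tJ_j=\frac{2\big(2t+(1+t^2)\cos\eta_j\big)}{(1-t^2)^2}.$$
The derivative of $F$ in $(\eta,t)$ is a bordered diagonal matrix, and expanding its determinant gives
$$|\det F'|=\frac{2t_0N}{(1-t^2)^2}\Big(\frac{2t}{1-t^2}\Big)^{n-1}\Big(\prod_ja_j\Big)\,|Q|\asymp L\lambda^n|Q| .$$

For $v\in\mathbb R^{n+1}$, the equation $F=v$ amounts to $2n$ quadratic equations and one linear equation in the $2n+1$ unknowns $\cos\eta_j,\sin\eta_j,t$. By Bézout's theorem it has at most $4^n$ solutions with $\det F'\ne0$. Changing variables in (9) therefore bounds the integral by a constant times $(L\lambda^n)^{-1}\lambda^{(n+1)/2}$. This proves (8).

*Step 4: the pairing is large.* Let $\sigma=\mathit{shg}[K](\upsilon)$. We claim that
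$$\Big|\sum_\varphi\sigma(\varphi)g(\varphi)\Big|=\Big|\int\beta(t)\langle\hat\sigma,U_th_t\rangle\,dt\Big|\asymp\frac{\mathcal W}{L\lambda}.\tag{10}$$
All estimates below are uniform for $t\in\operatorname{supp}\beta$. Composing the Möbius maps gives
$$U_{-t}U_zx^\upsilon=e^{2iN\arg(1-tz)}\,U_\zeta x^\upsilon,\qquad\zeta=\frac{z-t}{1-tz}.$$
Put $\kappa(\zeta)=\langle U_\zeta x^\upsilon,h_t\rangle$. By (2),
$$\langle\hat\sigma,U_th_t\rangle=\int W(z)\,e^{2iN\arg(1-tz)}\,\kappa(\zeta)\,d^2z.\tag{11}$$
Since $\kappa$ is bounded, the region $|z|\ge t_*$ contributes $O(\mathcal WL^{-q})$.

On the remaining region, $|\zeta|$ is bounded away from $1$. By (1), $\kappa(\zeta)$ is an oscillatory integral over the support of $A_t$. The derivative of its phase in $\eta_j$ is
$$2a_j\,\frac{\operatorname{Re}(\bar\zeta x_j)-|\zeta|^2}{|1-\bar\zeta x_j|^2}.$$
The numerator has modulus $|\zeta|$ times the distance from $x_j$ to a line that depends only on $\zeta$. Three uniformly separated points of the circle cannot all be close to one line. The gradient therefore has size $\asymp L|\zeta|$, and the higher derivatives are $O(L|\zeta|)$. Lemma 5 gives
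$$|\kappa(\zeta)|\lesssim(1+L|\zeta|)^{-q}.\tag{12}$$
Up to an error $O(\mathcal WL^{-q})$, we may thus restrict (11) to $|\zeta|\le L^{-3/4}$.

On this disc, $|z-t|\lesssim L^{-3/4}$. Lemma 4(3) gives $|W(z)|=(1+o(1))W(t)$, and also
$$m\arg z+2N\arg(1-tz)=\frac{\Delta(t)}t\operatorname{Im}z+O(L|z-t|^2)=o(1).$$
Substitute $\zeta=\xi/N$, so that $d^2z=(1+o(1))(1-t^2)^2N^{-2}d^2\xi$. By (1),
$$\kappa(\xi/N)\longrightarrow\kappa_\infty(\xi):=\int\overline{A_\infty}\;e^{2i\operatorname{Im}(\bar\xi S_\omega)}\,d\eta .$$
Here $S_\omega=\sum_j\omega(j)e^{i\eta_j}$, and $A_\infty$ is the amplitude with parameters $(t_\infty,\omega)$. By (12) and dominated convergence,
$$\langle\hat\sigma,U_th_t\rangle=W(t)(1-t^2)^2N^{-2}\Big(\int\kappa_\infty\,d^2\xi+o(1)\Big).$$
The earlier errors have been absorbed, since $W(t)\asymp\mathcal W\sqrt L/t_0$.

Shifting $A_\infty$ by $\alpha\mathbf 1$ rotates the argument of $\kappa_\infty$ and does not change its integral. By (b), we may therefore replace $A_\infty$ by $\chi$ in $\int\kappa_\infty$. The map $S_\omega$ is a submersion on the support of $\chi$. Hence the image of $\chi\,d\eta$ under $S_\omega$ has a smooth, compactly supported density, which is positive at $0$. By Fourier inversion, $\int\kappa_\infty>0$. Integration against $\beta$ gives (10).

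*Step 5: conclusion.* By (2), $\|\sigma\|_1\lesssim\mathcal WL^{n-1}$. Replacing $g$ by the polynomial of Step 2 therefore preserves (8) and (10). Proposition 2(2) gives
$$\mathrm{pr}_m(\upsilon)\gtrsim\frac{\mathcal W/(L\lambda)}{L^{-1}\lambda^{-(n-1)/2}}=\mathcal W\lambda^{(n-3)/2}.\qquad∎$$

## 6 A fixed number of extra balls

For fixed $m$ we can treat all proportions. By Lemma 7, the four cases below are exhaustive.

**Theorem 9.** Fix $m\ge1$ and a rational distribution $\omega$ with full support on $\mathbf n$. Let $L\to\infty$ through values for which $\upsilon=L\omega$ is a multiset. Let $X$ be either $\mathrm{pr}_m(\upsilon)$ or $\|\mathit{shg}[K](\upsilon)\|_1$.

1. If $\max\omega>\frac12$, then $X\asymp1$.
2. If $\max\omega=\frac12$, then $X\asymp L^{m/2}$.
3. If $\omega$ is triangular, then $X\asymp L^{m/2+(n-3)/4}$.
4. If $\omega=(\frac14,\frac14,\frac14,\frac14)$, then $L^{m/2}\lesssim X\lesssim L^{m/2}\log^3L$.

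So one extra card from a large deck with four equal suits costs $L^{1/2+o(1)}$. For any other fixed proportions close to these, it costs $\Theta(L^{3/4})$.

**Proof.** *Lower bounds.* Case 1 is trivial. Case 3 follows from Theorem 8, since $\Lambda(L,m)\asymp L^{m/2}$.

In cases 2 and 4, some set of colours holds exactly $L/2$ balls of $\upsilon$. Let $k$ count the balls of these colours in a multiset. Put
$$f(k)=(-1)^k\chi(u),\qquad u=(k-L/2)/\sqrt L,$$
where $\chi$ is smooth and compactly supported, with $\chi(0)=1$. The polynomial $g(\varphi)=\sum_\psi\mathit{hg}[L](\varphi)(\psi)f(\psi)$ has pairing $\pm1$ with every overdraw. It arises from $f$ by the $m$ steps
$$f(k)\longmapsto\tfrac k{K'}f(k-1)+\big(1-\tfrac k{K'}\big)f(k),\qquad K'=L+1,\dots,K .$$
One step replaces $\chi(u)$ by
$$\big(1-\tfrac{2k}{K'}\big)\chi(u)+\tfrac k{K'}\big(\chi(u)-\chi(u-L^{-1/2})\big).$$
This is $L^{-1/2}$ times a function whose support and derivatives are bounded uniformly in $L$. Hence $\max|g|\lesssim L^{-m/2}$, as required.

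*Upper bounds.* Let $\|f\|_{\mathbb A}$ be the absolute sum of the Fourier coefficients of $f$. Integration by parts gives the following standard fact.

**(B)** Suppose that $f$ is supported in a box with sides $l_j\lesssim1$, and that its scaled derivatives $\prod_j(l_j\partial_j)^{k_j}f$ are $O(1)$ for $0\le k_j\le2$. Then $\|f\|_{\mathbb A}=O(1)$.

Use the decomposition from Section 4. For fixed $m$, both end pieces in (7) have cost $O(1)$. For $\sigma_\lambda$, substitute $z=\lambda\xi/L$ in the first integral of (2), so that $\frac12\le|\xi|\le2$.

By (1), the function $x^{-\upsilon}U_zx^\upsilon$ is $e^{2i\lambda\operatorname{Im}(\bar\xi S_\omega)}$ times a function whose derivatives of order $k$ in $(\xi,\eta)$ are $O((1+\lambda^2/L)^k)$. The density of $\rho_\lambda(|z|)W(z)\,d^2z$ in $\xi$ satisfies the same bounds, with an extra factor $\lambda^me^{-2c\lambda^2/L}$ for some $c>0$. Integrating over $\xi$ gives
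$$x^{-\upsilon}\hat\sigma_\lambda=\lambda^me^{-c\lambda^2/L}f_\lambda,\qquad f_\lambda(\eta)=H\big(\lambda S_\omega(\eta),\eta\big),\qquad|\partial^\alpha H(s,\eta)|\lesssim(1+|s|)^{-q}.\tag{13}$$
The function $H$ depends on $\lambda$ and $L$, but its bounds do not. Since $\sum_\lambda\lambda^re^{-c\lambda^2/L}\lesssim L^{r/2}$ for $r>0$, it remains to prove these estimates:

| Case | Bound on $\lVert f_\lambda\rVert_{\mathbb A}$ |
|---|---|
| 1 | $O(\lambda^{-m-1})$ |
| 2 | $O(1)$ |
| 3, with $n=4$ | $O(\lambda^{1/2})$ |
| 4 | $O(\log^3 2\lambda)$ |

The rest of case 3 is covered by Theorem 8.

*Case 1.* Here $|S_\omega|\ge2\max\omega-1>0$, so all derivatives of $f_\lambda$ are $O(\lambda^{-q})$.

*Cases 2 and 3.* Since $\hat\sigma_\lambda$ is homogeneous, we may restrict to $\eta_0=0$ without changing the norm. Let $Z$ be the zero set of $S_\omega$ on this subtorus. We claim that
$$\operatorname{dist}(\eta,Z)^2\lesssim|S_\omega(\eta)|.\tag{14}$$
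We also claim that $Z$ is a finite union of smooth arcs in case 3 with $n=4$. In case 2, $Z$ is clearly a single point.

Both claims follow from the familiar local structure of polygon spaces [9]. At a noncollinear zero, $S_\omega$ is a submersion. At a collinear zero $x_j=\epsilon_j\in\{\pm1\}$, use angular deviations $\theta$ as coordinates. Then $\operatorname{Im}S_\omega$ has the nonzero differential $\sum_j\epsilon_j\omega(j)\theta_j$, while $\operatorname{Re}S_\omega$ is critical with Hessian $-\sum_j\epsilon_j\omega(j)\theta_j^2$. This form is nondegenerate on $\mathbb R^n$. The kernel of the differential is the orthogonal complement of the isotropic vector $\mathbf 1$, so the form is nondegenerate on the part of the kernel with $\theta_0=0$. By the Morse lemma, $\operatorname{Re}S_\omega$ has the local form $|v|^2-|v'|^2$ on $\{\operatorname{Im}S_\omega=0\}$. This gives both claims.

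Take a smooth partition of unity on cubes of side $\asymp\lambda^{-1/2}$. On a cube at distance $d\lambda^{-1/2}$ from $Z$, (14) gives $|\lambda S_\omega|\gtrsim d^2$. After a cutoff in $s$ that does not change $f_\lambda$ on this cube, Fourier inversion gives
$$H(s,\eta)=\int_{\mathbb R^2}\tilde H(\xi,\eta)e^{i\xi\cdot s}d\xi,\qquad|\partial_\eta^\alpha\tilde H|\lesssim(1+d)^{-q}(1+|\xi|)^{-q}.$$
On the cube, $\lambda\,\xi\cdot S_\omega$ is an affine function with integer slopes plus a function whose scaled derivatives are $O(1+|\xi|)$. The affine part does not affect the norm. By (B), the cube contributes $O((1+d)^{-q})$.

There are $O((1+d)^n\lambda^{\dim Z/2})$ cubes within distance $d\lambda^{-1/2}$ of $Z$. Hence $\|f_\lambda\|_{\mathbb A}\lesssim\lambda^{\dim Z/2}$.

*Case 4.* Substitute
$$\eta=(u_1+u_2+u_3,\ u_1-u_2-u_3,\ -u_1+u_2-u_3,\ -u_1-u_2+u_3).$$
Distinct monomials of the same degree get distinct frequencies in $u$, so the norm is preserved. Now
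$$S_\omega=\cos u_1\cos u_2\cos u_3-i\sin u_1\sin u_2\sin u_3 .$$
On each of the three circles, take a smooth dyadic partition of unity with $O(\log2\lambda)$ intervals. Each interval has length comparable to $1/\lambda$ plus its distance from $\frac\pi2\mathbb Z$.

On such an interval, the scaled derivatives of $\cos$ are $O(|\cos|+1/\lambda)$, and likewise for $\sin$. On a product of three intervals, the scaled derivatives of $\lambda S_\omega$ are therefore $O(1+|\lambda S_\omega|)$. By (13) and (B), each of the $O(\log^32\lambda)$ boxes contributes $O(1)$. ∎

## 7 Many colours

The constants above depend on the number of colours. When that number grows with the urn, the signed hypergeometric distribution can be improved by an exponential factor. Write $\mathbf 1_L$ for the urn with one ball of each of $L$ colours.

**Theorem 10.**

1. If $L$ is odd, every urn $\upsilon$ of size $L$ has $\mathrm{pr}_1(\upsilon)\le2^{(L+1)/2}-1$. Equality holds for $\mathbf 1_L$.
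2. With $n=L$ colours, $\|\mathit{shg}[L+1](\mathbf 1_L)\|_1\ge1.44^L$ for all large $L$.

**Proof.** 1. Let $n=L$ and $K=L+1=2k$. Let $\mu_j$ be the uniform distribution on multisets of size $K$ in which $j$ colours occur twice and all others at most once. Define $\mu'_j$ in the same way for size $L$. Deleting a random ball sends $\mu_j$ to $\frac jk\mu'_{j-1}+\frac{k-j}k\mu'_j$. Since $\binom kj(k-j)=\binom k{j+1}(j+1)$, it sends
$$\sigma=\sum_{j=1}^k(-1)^{j-1}\binom kj\mu_j\tag{15}$$
to $\mu'_0=1|\mathbf 1_L\rangle$. So $\sigma$ is an overdraw of cost $2^k-1$. Every urn of size $L$ is a recolouring of $\mathbf 1_L$. Recolouring commutes with drawing and does not increase cost, which proves the upper bound.

For optimality we use the smoothing argument of Bollobás [2]. For $1\le s\le L$, let $\tau_s$ be a multiset of size $K$ with exactly $s$ colours, whose nonzero multiplicities differ by at most one. The elementary symmetric polynomial $e_r$ is positive at $\tau_s$ for $r\le s$ and zero for $r>s$. Solving a triangular system gives $g=\sum_{r=1}^Lc_re_r$ with $g(\tau_s)=(-1)^{K-s-1}$ for all $s$.

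Among the maximisers $\varphi$ of $|g|$, take one with the fewest colours. Suppose that $0<\varphi(j)\le\varphi(j')-2$. When balls move between these two colours, $g$ is an affine function of the product $\varphi(j)\varphi(j')$. This product can be increased, and it can be made zero. Maximality forces $g$ to be constant along these moves. Merging the two colours then gives a maximiser with fewer colours, a contradiction.

So $\varphi$ is a permutation of some $\tau_s$, and $\max|g|=1$. As $\mu_j$ is supported on permutations of $\tau_{K-j}$, we have $\sum_\varphi\sigma(\varphi)g(\varphi)=2^k-1$. Proposition 2(2) finishes the proof.

2\. With $s=t^2$, formula (2) becomes
$$\mathit{shg}[L+1](\mathbf 1_L)(\varphi)=(L+1)\int_0^1(1-s)^{2L-1}\prod_j\big(\varphi(j)-s(\varphi(j)+1)\big)\,ds.\tag{16}$$
Multiply by $-1$ for each colour absent from $\varphi$, and sum over $\varphi$. The cost is then at least
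$$(L+1)\int_0^1(1-s)^{2L-1}\,[y^{L+1}]F_s(y)^L\,ds,\qquad F_s(y)=2s+\frac{y-s}{(1-y)^2}.$$

For $s\le\frac12$, the coefficients of $F_s$ are nonnegative. At $s=\frac6{71}$ and $y=\frac16$, we have $F_s(y)/y=F_s'(y)=\frac{612}{355}$. The distribution with generating function $F_s(y\,\cdot)/F_s(y)$ thus has mean $1$. It has finite variance and support $\mathbb N$, so the local central limit theorem [6] gives
$$[y^{L+1}]F_s^L\asymp L^{-1/2}\big(\tfrac{612}{355}\big)^L.$$
This remains true for $|s-\frac6{71}|\le1/L$, since each coefficient of $F_s$ changes by a factor $1+O(1/L)$, uniformly. So the range $s\le\frac12$ contributes at least a constant times $L^{-1/2}\vartheta^L$, where
$$\vartheta=\big(\tfrac{65}{71}\big)^2\cdot\tfrac{612}{355}>1.444 .$$

For $s\ge\frac12$, the $r$-th coefficient of $F_s$ has modulus at most $1+r/2$. Since $\sum_r(1+r/2)3^{-r}=\frac{15}8$, this range contributes $O\big(L\,4^{-L}3^L(\frac{15}8)^L\big)=O(1.41^L)$. ∎

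## 8 Conclusions and further work

For urns with three minorities, a fixed number of colours and $m=O(L)$, no construction improves the cost of the signed hypergeometric distribution by more than a constant factor. The one case left open is the degenerate four-colour case with growing $m$, where a factor $\log L$ may be available. For fixed $m$, the distribution has the optimal growth exponent for all fixed positive proportions. For an odd number of distinct balls, the elementary overdraw (15) is optimal and exponentially cheaper.

The exact logarithmic factor for four equal colours remains to be found. We have also not treated growing $m$ for urns that are not triangular, or the transitions between the cases of Theorem 9. It would be interesting to read the polygon condition in an operational model of negative probability, such as that of [1].

## Appendix A: An example

Take $\upsilon=1|0\rangle+1|1\rangle+1|2\rangle$ and $K=4$. Formulas (16) and (15) give the following probabilities for each multiset of a given shape.

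| Shape | $(4,0,0)$ | $(3,1,0)$ | $(2,2,0)$ | $(2,1,1)$ | Cost |
|---|---|---|---|---|---|
| Number of multisets | 3 | 6 | 3 | 3 | |
| $\mathit{shg}[4](\upsilon)$ | $\frac7{126}$ | $-\frac{14}{126}$ | $-\frac{21}{126}$ | $\frac{84}{126}$ | $\frac{10}3$ |
| Optimal overdraw | $0$ | $0$ | $-\frac13$ | $\frac23$ | $3$ |

The values of $\mathit{shg}$ agree with those computed numerically in [7].

## Appendix B: Deferred proofs

**Proof of Lemma 4.** The variable $T^2$ has the beta distribution with parameters $m/2$ and $N$.

1\. We have
$$\mathcal W=2\binom KL\frac{\Gamma(m/2+1)\Gamma(N)}{\Gamma(N+m/2)},\qquad\Lambda(L,m)=\binom KL\frac{\Gamma(m/2+1)\Gamma(L+1)}{\Gamma(L+1+m/2)}.$$
These are comparable because $N-L$ is fixed and $m\le\gamma L$.

2\. For fixed real $r$ and $m\ge1-r$,
$$\mathbb E\,T^r=B\big(\tfrac{m+r}2,N\big)\big/B\big(\tfrac m2,N\big)\asymp(m/L)^{r/2}.$$
This gives the first estimate. It gives the second for $m\ge q+1$, since $\sqrt{Lm}\gtrsim m$. For smaller $m$ the second estimate is trivial.

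Next, $T^2/(1-T^2)$ is distributed as $Y/Y'$, where $Y,Y'$ are independent gamma variables of shapes $m/2$ and $N$. So $\Delta(T)$ is distributed as
$$\frac{m(Y'-N)-2N(Y-m/2)}{Y'}.$$
The $L^{2q}$ norms of $Y'-N$, $Y-m/2$ and $1/Y'$ are $O(\sqrt N)$, $O(\sqrt m)$ and $O(1/N)$. This proves the third estimate. The fourth follows by Markov's inequality, since $t\ge t_*$ implies $\Delta(t)\le-L$.

3\. For large $L$ we have $t_0\ge\frac12L^{-1/2}$, so $t\asymp t_0$. The identities
$$\Delta(t)=\frac{(m+2N)(t_0^2-t^2)}{1-t^2},\qquad t(\log w)'(t)=\Delta(t)+O(1)$$
give the last estimate, and hence $w(t)\asymp w(t_0)$. By Stirling's formula, $B(m/2,N)\asymp m^{-1/2}t_0^m(1-t_0^2)^N$. Thus $w(t_0)/\mathcal W\asymp\sqrt m/t_0\asymp\sqrt L$. ∎

**Proof of Lemma 5.** Rescale all variables by $\sqrt\lambda$. This reduces to $\lambda=1$, on circles of a different length. The operator
$$\frac{1-i\nabla\Phi\cdot\nabla}{1+|\nabla\Phi|^2}$$
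fixes $e^{i\Phi}$. The derivatives of $\nabla\Phi$ are bounded, so the coefficients of this operator and all their derivatives are $O((1+|\nabla\Phi|)^{-1})$. Applying its transpose $k$ times to $B$ gives the estimate. ∎
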